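# Optimal selection of weakened independence models in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakened independence model for an $I\times J$ contingency table requires the adjacent $2\times2$ minors to vanish, apart from a given set of omitted minors. We show how to choose among these $2^{(I-1)(J-1)}$ models in polynomial time, by linear programming. For every table of probabilities and every sample size $N$, the squared Hellinger risk of our estimator is at most a constant times the minimum, over all models, of the Kullback–Leibler approximation error plus $(I+J+k\log(eIJ/k))/N$. Here $k$ is the number of omitted minors. We prove a matching minimax lower bound for all $I$, $J$, $k$ and $N$. No condition is placed on the cell probabilities, or on the sizes, signs and positions of the departures from independence. The same method gives the optimal rate for a sum of overlapping rectangles observed in Gaussian noise.

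## 1. Introduction

When two ordinal variables are cross-classified, independence is usually the first hypothesis to be examined. If it is rejected, one wants to know where in the table it fails. Log-linear models describe many kinds of dependence, see [1], and Carlini and Rapallo [7] proposed a class that locates it directly. A positive table has rank one exactly when its adjacent $2\times2$ minors vanish, and a *weakened independence model* retains only some of these equations. They found sufficient statistics and showed how to fit and test a given model. They left open how the model should be chosen when the table is large.

There are $2^{(I-1)(J-1)}$ candidates. The general theory of penalized estimation [3] describes what an exhaustive search can achieve, but gives no efficient algorithm. Convex methods for log-linear models, such as [9, 19], select interactions among many variables, and their guarantees need conditions on the design and on the cell probabilities. In our problem, omitting a minor adds the indicator of a quadrant to the design. Neighbouring quadrants are nearly collinear, and the cell probabilities may differ by many orders of magnitude. For ill-conditioned designs in general, polynomial-time sparse estimators can fall short of exhaustive search, under a standard complexity assumption [23].

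The closest results concern the Gaussian analogue, in which an $n\times n$ array with $k$ nonzero mixed differences is observed with noise of constant variance. Methods based on rectangular partitions [8, 11] pay for the number of constant pieces, which can be of order $k^2$. The same holds for multivariate histograms [10], and for the adaptive bounds of Fang, Guntuboyina and Sen [14] under a sign constraint. Ortelli and van de Geer [20] obtain a total squared error of order $k^{3/2}$, up to logarithms, for an $\ell_1$ penalty when the jumps lie on a regular grid. Thresholding in the tensor Haar basis gives $k\log^3n$, while exhaustive search gives $k\log n$.

In this paper we construct a polynomial-time estimator $\hat p$ which, for every table $p$, satisfies

$$
\mathbb E\,H^2(p,\hat p)\le C\min_D\left\{\mathrm{KL}(p,V_D)+\frac{I+J+|D|\log(eIJ/|D|)}{N}\right\}. \tag{1.1}
$$

Here $V_D$ is the model that omits the set $D$ of minors, and $C$ is an absolute constant. We also prove that the minimax risk over the models with at most $k$ omitted minors has exact order

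$$
\min\left\{1,\ \frac{I+J+k\log(eIJ/k)}{N}\right\}. \tag{1.2}
$$

Thus the restriction to polynomial time costs only a constant factor, even when most cells of the observed table are empty. To our knowledge, neither (1.2) nor a polynomial-time method attaining the optimal rate in the Gaussian analogue was known.

We first factor the table along a binary tree on its rows. Each omitted minor then produces one change point in each of logarithmically many sequences of binomial probabilities. Locating these change points separately would cost a second logarithm. The main step is to cover the segments between them by polynomially many groups, called *fans*, so that two fans suffice for each omitted minor. A linear program that pays for fans can then use fractional solutions without overfitting.

Section 2 fixes the notation. Section 3 describes the factorization and Section 4 introduces the fans. In Section 5 we give the selection procedure and prove (1.1). Section 6 contains the lower bound, and Section 7 treats the Gaussian case. In Section 8 we discuss the limits of the results.

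## 2. Definitions

Let $I,J\ge2$. We write $[I]=\{1,\dots,I\}$ and $(b,b']=\{b+1,\dots,b'\}$. The data are $N$ independent observations from a distribution $p=(p_{i,j})$ on $[I]\times[J]$, which may have zero entries. For a set $A$ of rows and a set $S$ of columns, $p(A,S)$ is the sum of the entries in $A\times S$, and $p(A,j)=p(A,\{j\})$. We use the same notation for tables of counts.

**Definition 2.1.** For $D\subseteq[I-1]\times[J-1]$, the *weakened independence model* $V_D$ is the set of strictly positive probability tables $q$ such that

$$
q_{a,b}\,q_{a+1,b+1}=q_{a,b+1}\,q_{a+1,b}\qquad\text{for all }(a,b)\notin D .
$$

The union of the models with $|D|\le k$ is denoted by $\mathcal V_k$.

In [7] the model is indexed by the retained minors, that is, by the complement of $D$. Summing mixed differences shows that $q\in V_D$ if and only if

$$
\log q_{i,j}=\lambda^X_i+\lambda^Y_j+\sum_{(a,b)\in D}\theta_{a,b}\,\mathbf 1\{i>a,\ j>b\}
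$$

for some real parameters. The dimension of $V_D$ is $I+J-2+|D|$.

**Example 2.2.** Start from an independence table, multiply the entries in each of $k$ rectangles of consecutive rows and columns by a positive constant, and normalize. The result lies in $\mathcal V_{4k}$, however the rectangles overlap. Outlying cells and block effects along the diagonal of an agreement table are of this form.

We measure errors by

$$
H^2(p,q)=\sum_{i,j}\big(\sqrt{p_{i,j}}-\sqrt{q_{i,j}}\big)^2,\qquad
\mathrm{KL}(p,q)=\sum_{i,j}p_{i,j}\log\frac{p_{i,j}}{q_{i,j}},
$$

and we put $\mathrm{KL}(p,V_D)=\inf_{q\in V_D}\mathrm{KL}(p,q)$. Applied to numbers in $[0,1]$, these symbols refer to Bernoulli distributions.

Recall that $H$ is a metric, that $H^2\le2$, and that $H^2$ is convex in each argument. Moreover $H^2\le\mathrm{KL}\le\chi^2$. In particular, the empirical frequencies of $n$ observations on $M$ categories have squared Hellinger risk at most $(M-1)/n$.

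The letters $C$ and $c$ in bounds denote positive absolute constants, which may change from line to line. We read $k\log(eIJ/k)$ as $0$ when $k=0$.

## 3. Splitting probabilities

Fix $r=2^L$ with $2\le r\le2\min(I,J)$. Cut the rows after each multiple of $r$, and call the resulting intervals *row bands*. Bisect each band recursively into intervals whose sizes differ by at most one, until single rows remain.

An interval $v$ that is bisected is a *node*, and its two parts are $v^-$ and $v^+$. There are fewer than $I$ nodes, and each row lies in at most $L$ of them. For $a\in[I-1]$, the *path* of $a$ is the sequence $v_1\supset v_2\supset\cdots$ of the nodes containing both $a$ and $a+1$. It is empty if $r$ divides $a$.

**Definition 3.1.** The *band table* $\bar p$ is obtained from $p$ by merging the rows of each band. The *splitting probabilities* of $p$ are

$$
\pi^p_v(j)=\frac{p(v^+,j)}{p(v,j)},
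$$

with $0/0=1/2$.

To draw a cell from $p$, one draws a band and a column $j$ from $\bar p$. One then moves down the tree, going from $v$ to $v^+$ with probability $\pi_v^p(j)$ and to $v^-$ otherwise. Conversely, any band table and any splitting probabilities define a table in this way. Such factorizations are standard in multiscale likelihood methods [18]. Equating some of the splitting probabilities gives a staged tree model, see [12].

**Lemma 3.2.**

1. If $q\in V_D$ and $\pi^q_v(b)\ne\pi^q_v(b+1)$, then there is $(a,b)\in D$ such that $v$ lies on the path of $a$.
2. Let $\mathcal J$ be a set of pairs $(v,b)$. There is a set $D'$ with $|D'|\le2IJ/r+3|\mathcal J|$ such that $V_{D'}$ contains every positive table $q$ with $\pi_v^q(b)=\pi_v^q(b+1)$ for all $(v,b)\notin\mathcal J$.

*Proof.* If no point $(a,b)$ as in part 1 exists, all adjacent minors in the rows of $v$ and the columns $b,b+1$ vanish. These two columns are then proportional on $v$, so their splitting probabilities at $v$ agree.

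For part 2, fix $b$ and consider the function $i\mapsto\log(q_{i,b+1}/q_{i,b})$. It is the sum of a function constant on the bands and one term for each $(v,b)\in\mathcal J$. That term is constant on $v^-$, constant on $v^+$, and zero elsewhere, so it has at most three jumps, at positions depending only on $v$. The minor at $(a,b)$ vanishes unless the function jumps between $a$ and $a+1$. Take for $D'$ the set of all these possible jumps. ∎

**Example 3.3.** Let $I=J=r=4$ and $D=\{(2,2)\}$. This is the model $M_1$ used in [7] for the 100 Swiss Francs Problem, where the counts are $4$ on the diagonal and $2$ elsewhere. The splitting probability at $\{1,2,3,4\}$ may change after column $2$, while those at $\{1,2\}$ and $\{3,4\}$ are constant. The pooled proportions are $2/5$ and $3/5$ at the first node and $1/2$ at the other two. They give the familiar fitted table, with entries $3/40$ in the diagonal blocks and $2/40$ elsewhere.

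The chain rule for relative entropy reads

$$
\mathrm{KL}(p,q)=\mathrm{KL}(\bar p,\bar q)+\sum_{v,j}p(v,j)\,\mathrm{KL}\big(\pi_v^p(j),\pi_v^q(j)\big). \tag{3.1}
$$

We also need a Hellinger version whose constant does not depend on $L$. Inequalities of this kind are due to Jayram [17]; see also [15]. We include a proof.

**Lemma 3.4.** If $q$ is built from a band table $\bar q$ and numbers $\pi_v^q(j)\in[0,1]$, then

$$
H^2(p,q)\le10\Big\{H^2(\bar p,\bar q)+\sum_{v,j}p(v,j)\,H^2\big(\pi_v^p(j),\pi_v^q(j)\big)\Big\}.
$$

*Proof.* Draw a cell from $p$ in $L+1$ steps as above, adding idle steps if necessary. Let $M_t$ be the square root of the likelihood ratio of $q$ to $p$ for the first $t$ steps. Let $\delta_t$ be the squared Hellinger distance between the two conditional laws of step $t$. The expression in braces is $\Sigma=\mathbb E\sum_t\delta_t$. The process $M_t^2$ is a supermartingale starting at $1$, and the conditional expectation of $M_t$ given the past is $M_{t-1}(1-\delta_t/2)$.

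Let $\tau$ be the first time at which $M_t\ge2$, or $L+1$ if there is none. Then

$$
1-\mathbb EM_\tau=\tfrac12\,\mathbb E\sum_{t\le\tau}M_{t-1}\delta_t\le\Sigma,
\qquad
\mathbb E(M_\tau-1)^2\le2-2\,\mathbb EM_\tau\le2\Sigma .
$$

Since $z\le2(z-1)^2$ for $z\ge2$, we get $\mathbb E[M_\tau;M_\tau\ge2]\le4\Sigma$. Hence

$$
\mathbb EM_{L+1}\ge\mathbb E[M_\tau;M_\tau<2]\ge1-5\Sigma .
$$

Finally, $H^2(p,q)=2-2\,\mathbb EM_{L+1}$. ∎

## 4. Fans

Append fewer than $r$ empty columns, so that the number $J'$ of columns is a multiple of $r$. Extend each sequence of splitting probabilities by repeating its last value. The intervals between consecutive multiples of $r$ are the *column bands*.

A *strip* is a pair $R=(v,S)$, where $v$ is a node and $S$ is a nonempty interval inside one column band. The strip is *full* if $S$ is the whole band. For $0\le s\le L$, let $\lfloor b\rfloor_s$ and $\lceil b\rceil_s$ denote $b$ rounded down and up to a multiple of $2^s$.

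**Definition 4.1.** Let $(a,b)\in[I-1]\times[J-1]$, let $v_1\supset\dots\supset v_l$ be the path of $a$, and let $0\le s_1\le\dots\le s_l\le L$ be integers. The associated *right fan* and *left fan* are the sets of strips

$$
\big\{\big(v_t,\,(b,\lceil b\rceil_{s_t}]\big):1\le t\le l\big\}
\qquad\text{and}\qquad
\big\{\big(v_t,\,(\lfloor b\rfloor_{s_t},b]\big):1\le t\le l\big\},
$$

where empty intervals are discarded.

A fan has at most $L$ strips, and their nodes are strictly nested. Since the sequence $(s_t)$ is monotone, it can be chosen in $\binom{l+L}{l}\le4^L$ ways. Therefore

$$
\text{the number of fans is at most }2IJ\,4^L=2IJr^2 . \tag{4.1}
$$

**Example 4.2.** Let $r=8$. A right fan at $b=3$ can use the intervals $(3,4]$ and $(3,8]$. A left fan at $b=6$ can use $(4,6]$ and $(0,6]$. The interval $(3,6]$ occurs in no fan, but it is the union of $(3,4]$ and $(4,6]$.

Splitting an interval at its coarsest dyadic point, as in this example, is a familiar device for range queries [2]. The next result shows that it can be done at all nodes at once, with two fans for each omitted minor.

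**Proposition 4.3.** For every $D$ there are partitions $\sigma_v$ of $[J']$ into intervals, refining the column bands, and a family of at most $2|D|$ fans, such that:

1. for every $q\in V_D$, the sequence $\pi^q_v$ is constant on each member of $\sigma_v$;
2. every strip $(v,S)$ with $S\in\sigma_v$ is full or belongs to a fan of the family.

In particular, $\sum_v|\sigma_v|\le I+IJ/r+2|D|L$.

*Proof.* Let $K_v$ consist of $0,r,2r,\dots,J'$ and of every $b$ for which there is $(a,b)\in D$ with $v$ on the path of $a$. By Lemma 3.2, $\pi_v^q$ is constant on $(b,b']$ whenever $b<b'$ are consecutive in $K_v$.

For such a pair, let $s(b,b')$ be the largest $s\le L$ for which the closed interval $[b,b']$ contains a multiple of $2^s$. If $(b,b']$ is a column band, put it in $\sigma_v$. Otherwise this multiple, say $b^*$, is unique. Indeed, for $s<L$ one of two consecutive multiples of $2^s$ is a multiple of $2^{s+1}$, and for $s=L$ two multiples would make $(b,b']$ a band. Thus

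$$
b^*=\lceil b\rceil_{s(b,b')}=\lfloor b'\rfloor_{s(b,b')} .
$$

Put in $\sigma_v$ those of $(b,b^*]$ and $(b^*,b']$ that are nonempty. This gives property 1.

Now take $(a,b)\in D$, with path $v_1\supset\dots\supset v_l$. We have $K_{v_1}\supseteq\dots\supseteq K_{v_l}\ni b$. The successor $b'_t$ of $b$ in $K_{v_t}$ is therefore nondecreasing in $t$, and so is $s_t=s(b,b_t')$. This sequence defines a right fan at $(a,b)$. The predecessors of $b$ define a left fan in the same way. Take these two fans for each point of $D$.

Consider a nonempty piece $(b,b^*]$ constructed at a node $v$. Then $r$ does not divide $b$, since otherwise $b^*=b$. Hence there is $(a,b)\in D$ with $v$ on the path of $a$, and its right fan contains $(v,(b,b^*])$. Symmetrically, each nonempty piece $(b^*,b']$ lies in one of the left fans.

The last assertion follows because there are at most $I\lceil J/r\rceil$ full strips. ∎

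## 5. Model selection

Let $N\ge2$, and form two independent subsamples of size $m=\lfloor N/2\rfloor$, with tables of counts $h$ and $h'$. We select with $h$ and fit with $h'$. For a strip $R=(v,S)$, let

$$
\hat\ell_R=\max_{0\le t\le1}\big\{h(v^+,S)\log t+h(v^-,S)\log(1-t)\big\},
$$

with $0\log0=0$. The maximum is attained at the observed proportion. The procedure has three steps.

**Step 1.** Introduce a variable $u_R\ge0$ for each strip and a variable $x_F\in[0,1]$ for each fan. Maximize

$$
\sum_Ru_R\,\hat\ell_R-14L\sum_Fx_F \tag{5.1}
$$

subject to

$$
\sum_{S\ni j}u_{(v,S)}=1\qquad\text{for all nodes }v\text{ and all }j\in[J'], \tag{5.2}
$$

$$
u_R\le\sum_{F\ni R}x_F\qquad\text{for all strips }R\text{ that are not full}. \tag{5.3}
$$

**Step 2.** For each node $v$, regard $u_{(v,(b,b'])}$ as the weight of an arc from $b$ to $b'$. Subtracting consecutive equations in (5.2) shows that these weights form a unit flow from $0$ to $J'$. Start at $0$ and follow arcs at random, with probabilities proportional to their weights. This gives a partition $\hat\sigma_v$ that contains each interval $S$ with probability $u_{(v,S)}$.

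**Step 3.** Estimate the band table by its frequencies in $h'$. For $S\in\hat\sigma_v$ and $j\in S$, estimate the splitting probability at $(v,j)$ by

$$
\hat t_{(v,S)}=h'(v^+,S)/h'(v,S),
$$

with $0/0=1/2$. Let $\hat p_r$ be the resulting $I\times J$ table.

Apply Lemma 3.2 to the cut points of the partitions $\hat\sigma_v$. It gives a set $\hat D$ such that $\hat p_r$ lies in the closure of $V_{\hat D}$. This is the selected model.

By (4.1), the program has $O(IJr^2)$ variables and constraints. Its coefficients can be rounded to rational numbers of polynomial length so that the objective changes by at most $1$, which does not affect the bounds below. The running time is therefore polynomial in $I$, $J$ and $N$.

We begin the analysis with a single strip.

**Lemma 5.1.** Consider $n$ independent Bernoulli variables with means $\pi_1,\dots,\pi_n$, and let $\bar t$ be the average of these means. Let $\ell^*$ be the log-likelihood at the true means, and let $\hat\ell$ be the maximized log-likelihood under a common mean. Then

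$$
\xi=\Big(\sum_{i=1}^nH^2(\pi_i,\bar t)+\hat\ell-\ell^*\Big)_+
\qquad\text{satisfies}\qquad
\mathbb E\,e^{\xi/4}\le3 .
$$

*Proof.* For $n=0$ we set $\bar t=1/2$, and $\xi=0$. For $n\ge1$, let $\ell(\bar t)$ be the log-likelihood at the common mean $\bar t$, and put

$$
G_1=\hat\ell-\ell(\bar t),\qquad G_2=\ell(\bar t)-\ell^*+\sum_iH^2(\pi_i,\bar t).
$$

We have $G_1=n\,\mathrm{KL}(\hat t,\bar t)$, where $\hat t$ is the sample mean. The Chernoff–Hoeffding inequality [16, Theorem 1] holds for unequal means and gives $\mathbb P(G_1\ge z)\le2e^{-z}$. Hence $\mathbb Ee^{G_1/2}\le3$. By independence,

$$
\mathbb Ee^{G_2/2}=\prod_i\big(1-\tfrac12H^2(\pi_i,\bar t)\big)\,e^{H^2(\pi_i,\bar t)/2}\le1 .
$$

The Cauchy–Schwarz inequality gives $\mathbb Ee^{\xi/4}\le1+\mathbb Ee^{(G_1+G_2)/4}\le1+\sqrt3$. ∎

Write $\pi=\pi^p$. Reveal the columns and bands of the observations in the first subsample, and then their splits, one depth at a time. Just before the depth of $v$ is revealed, we know which observations fall in a strip $R=(v,S)$. Their indicators of $v^+$ are conditionally independent, with mean $\pi_v(j)$ in column $j$.

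Apply Lemma 5.1 conditionally to these indicators, and call the resulting quantities $\bar t_R$, $\ell_R^*$ and $\xi_R$. By definition,

$$
\beta_R:=\sum_{j\in S}h(v,j)\,H^2(\pi_v(j),\bar t_R)\ \le\ \ell_R^*-\hat\ell_R+\xi_R . \tag{5.4}
$$

The next lemma controls the noise on the whole feasible polytope, including its fractional points.

**Lemma 5.2.** There is a random variable $Z$ with $\mathbb EZ\le5I+13IJ/r$ such that every feasible $(u,x)$ satisfies

$$
\sum_Ru_R\,\xi_R\le13L\sum_Fx_F+Z .
$$

*Proof.* Put $\xi_F=\sum_{R\in F}\xi_R$ and

$$
Z=\sum_{R\text{ full}}\xi_R+\sum_F(\xi_F-13L)_+ .
$$

The inequality follows from (5.3), because $\xi_R\ge0$, $u_R\le1$ and $x_F\le1$.

By Jensen's inequality, $\mathbb E\xi_R\le4\log3<5$. The first sum in $Z$ thus has expectation at most $5(I+IJ/r)$.

The strips of a fan lie at different depths, so successive conditioning gives $\mathbb Ee^{\xi_F/4}\le3^L$. Now use (4.1), the inequality $z_+\le4e^{z/4}$, and $e^{13/4}>24$. The second sum has expectation at most

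$$
2IJ\,4^L\cdot4\cdot3^L\cdot24^{-L}=8IJ/r . \qquad∎
$$

**Theorem 5.3.** For every table $p$ and every $N\ge2$,

$$
\mathbb E\Big[H^2(p,\hat p_r)+\frac{|\hat D|}{N}\Big]\le C\min_D\Big\{\mathrm{KL}(p,V_D)+\frac{I+J+IJ/r+|D|\log r}{N}\Big\}.
$$

*Proof.* Fix $D$ and $q\in V_D$, and put

$$
\Lambda=m\,\mathrm{KL}(p,q)+I+J+IJ/r+|D|L .
$$

Let $\sigma_v$ be the partitions of Proposition 4.3, so that $\sum_v|\sigma_v|\le2\Lambda$. Let $(u,x)$ be the solution found in Step 1. We bound first the approximation error at the observed points, then the approximation error under $p$, and finally the error of fitting.

*The error at the observed points.* For any splitting probabilities $\pi'$, write

$$
\ell(\pi')=\sum_{v,j}\big\{h(v^+,j)\log\pi'_v(j)+h(v^-,j)\log(1-\pi'_v(j))\big\}.
$$

The partitions and fans of Proposition 4.3 give a feasible point with coordinates in $\{0,1\}$. Since $\pi_v^q$ is constant on the members of $\sigma_v$, the objective at that point is at least $\ell(\pi^q)-28L|D|$. Hence

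$$
\sum_Ru_R\hat\ell_R-14L\sum_Fx_F\ge\ell(\pi^q)-28L|D| .
$$

By (5.2), $\sum_Ru_R\ell_R^*=\ell(\pi)$. Combining these facts with (5.4) and Lemma 5.2 gives

$$
\sum_Ru_R\beta_R+L\sum_Fx_F\le\ell(\pi)-\ell(\pi^q)+28L|D|+Z .
$$

By (3.1), $\mathbb E[\ell(\pi)-\ell(\pi^q)]\le m\,\mathrm{KL}(p,q)$. By (5.3), $\sum_Ru_R\le I+IJ/r+L\sum_Fx_F$. Therefore

$$
\mathbb E\sum_Ru_R\beta_R\le C\Lambda,\qquad\mathbb E\sum_Ru_R\le C\Lambda . \tag{5.5}
$$

The second bound and Lemma 3.2 give $\mathbb E|\hat D|\le C\Lambda$.

*The error under $p$.* For $Q\in\sigma_v$, let

$$
\eta_{v,Q}=\max_T\big(m\,p(v,T)-4h(v,T)\big)_+ ,
$$

where $T$ runs over the initial and final segments of $Q$. We claim that $\mathbb E\eta_{v,Q}\le C$.

Segments with $m\,p(v,T)<1$ contribute at most $1$. For $s\ge0$, consider the initial segments with $2^s\le m\,p(v,T)<2^{s+1}$, and let $T_s$ be the shortest, if there is one. None of them contributes unless $h(v,T_s)<m\,p(v,T_s)/2$. By the binomial Chernoff bound, this event has probability at most $e^{-2^s/8}$. The same argument applies to final segments, so

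$$
\mathbb E\eta_{v,Q}\le1+2\sum_{s\ge0}2^{s+1}e^{-2^s/8}\le C .
$$

For a strip $R=(v,S)$, define a number $t_R$ as follows. If $S$ is contained in a member of $\sigma_v$, let $t_R$ be the value of $\pi_v^q$ on $S$. Otherwise let $t_R=\bar t_R$.

In the second case, every nonempty intersection $S\cap Q$ with $Q\in\sigma_v$ is an initial or final segment of $Q$. On this segment $\pi^q_v$ is constant, and

$$
m\,p(v,S\cap Q)\le4h(v,S\cap Q)+\eta_{v,Q}.
$$

Moreover, $S$ contains the first or the last column of $Q$. By (5.2), the strips of this kind that meet a given $Q$ have total weight at most $2$. Since $H^2\le2$, we obtain

$$
m\sum_Ru_R\sum_{j\in S}p(v,j)H^2(\pi_v^q(j),t_R)
\le4\sum_Ru_R\sum_{j\in S}h(v,j)H^2(\pi_v^q(j),\bar t_R)+4\sum_{v,Q}\eta_{v,Q}. \tag{5.6}
$$

We now use the triangle inequality to replace $\pi^q$ by $\pi$ on both sides of (5.6). By (5.2) and (3.1), each additional term has expectation at most a constant times

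$$
m\sum_{v,j}p(v,j)H^2(\pi_v(j),\pi_v^q(j))\le m\,\mathrm{KL}(p,q).
$$

Writing $B_R=\sum_{j\in S}p(v,j)H^2(\pi_v(j),t_R)$ and using (5.5), we conclude that

$$
m\,\mathbb E\sum_Ru_RB_R\le C\Lambda . \tag{5.7}
$$

*The error of fitting.* Strips with $p(v,S)=0$ contribute nothing. For any other strip let $t_R^*=p(v^+,S)/p(v,S)$. This is a weighted mean of the numbers $\pi_v(j)$, so convexity gives $p(v,S)H^2(t_R^*,t_R)\le B_R$. Consequently

$$
\sum_{j\in S}p(v,j)H^2(\pi_v(j),\hat t_R)\le6B_R+3\,p(v,S)H^2(t_R^*,\hat t_R).
$$

Given $h'(v,S)=n$, the expectation of $H^2(t_R^*,\hat t_R)$ is at most $2/(n+1)$. The count $h'(v,S)$ is binomial, so the expectation of $1/(h'(v,S)+1)$ is at most $1/(m\,p(v,S))$. The last term in the display therefore has expectation at most $6/m$.

The second subsample is independent of the selected partitions. Given the first subsample, the strip $R$ is selected with probability $u_R$. The band table has at most $J+IJ/r$ entries. Lemma 3.4, (5.5) and (5.7) now give

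$$
\mathbb EH^2(p,\hat p_r)\le10\Big\{\frac{J+IJ/r}{m}+6\,\mathbb E\sum_Ru_R\Big(B_R+\frac1m\Big)\Big\}\le\frac{C\Lambda}{m}.
$$

Since $m\ge N/3$, the theorem follows by taking the infimum over $q$ and $D$. ∎

**Remark 5.4.** Let $r$ be the least power of two with $r\ge\min(I,J)$. The complexity term is then of order $I+J+|D|\log\min(I,J)$, and there is no parameter to tune. If instead each node were segmented separately, as in change-point methods for categorical sequences [13], the usual penalty would charge order $\log r$ for each of the $|D|L$ change points. Constraint (5.3) removes this second logarithm.

To cover the whole range of $|D|$, we choose $r$ from the data. We use the following result of Birgé [5]. Given fixed distributions $q_1,\dots,q_M$ and $n$ independent observations from any $p$, there is a selection $\hat q$ among the $q_s$, computed from one explicit test for each pair, such that

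$$
\mathbb EH^2(p,\hat q)\le C\Big\{\min_sH^2(p,q_s)+\frac{1+\log M}{n}\Big\}. \tag{5.8}
$$

**Theorem 5.5.** There is a randomized polynomial-time estimator $\hat p$ that satisfies (1.1) for every table $p$ and every $N\ge1$.

*Proof.* For $N<3$ the bound is trivial. Otherwise reserve $\lfloor N/3\rfloor$ observations, and compute $\hat p_r$ from the others for each admissible $r$. Choose among these tables by (5.8), using the reserved observations. There are at most $\log_2(2\min(I,J))$ candidates, so this choice costs at most $C(I+J)/N$.

Given $D$, apply Theorem 5.3 with the least power of two $r$ such that $r\ge\min(I,J,IJ/|D|)$. For this value,

$$
IJ/r\le I+J+|D|\qquad\text{and}\qquad|D|\log r\le|D|\log(eIJ/|D|). \qquad∎
$$

## 6. Optimality

We now show that (1.2) cannot be improved. To obtain the logarithm even when most cells are empty, we need tables in which $k$ minors carry about $k\log(IJ/k)$ bits, while the log-probabilities vary little.

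We place the minors on random binary nets. These are classical objects in discrepancy theory, see [21], and [4] describes them by independent signs. We recover the signs through orthogonal functions, in the spirit of Roth [22].

Let $\rho=2^{d+1}$ with $d\ge1$. For $0\le t\le d$, a *$t$-box* is a product of dyadic subintervals of $[0,\rho]$, with row side of length $\rho2^{-t}$ and column side of length $2^{t+1}$. At stage $t$, each odd integer $b\in(0,\rho)$ is assigned to a $t$-box whose column side contains it, with one integer in each box. For $t=0$ there is only one such assignment.

To pass from stage $t$ to stage $t+1$, pair the $t$-boxes into dyadic rectangles $W=U\times T$ with $|U|=\rho2^{-t}$ and $|T|=2^{t+2}$. For each $W$, draw an independent fair sign $\omega_W$. If $\omega_W=1$, assign the integer held in the first half of $T$ to the first half of $U$, and the other integer to the second half of $U$. If $\omega_W=-1$, do the opposite. Altogether $\rho d/4$ signs are used.

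At stage $d$, let $a(b)$ be the midpoint of the row side of the box holding $b$. The map $b\mapsto a(b)$ permutes the odd integers in $(0,\rho)$. Put

$$
\Gamma(i,j)=\#\{b:\ a(b)<i,\ b<j\},\qquad1\le i,j\le\rho .
$$

**Lemma 6.1.**

1. The array $\Gamma$ has $\rho/2$ nonzero mixed differences. Its first and last rows and columns do not depend on the signs.
2. For every cell and every real $z$, we have $\mathbb E\exp\{z(\Gamma(i,j)-\mathbb E\Gamma(i,j))\}\le e^{z^2d/2}$.
3. There are fixed, mutually orthogonal arrays $e_W$, each with sum $0$ and sum of squares $4\rho$, such that $\gamma_W=\sum_{i,j}\Gamma(i,j)e_W(i,j)$ satisfies $|\gamma_W|\le\rho/2$ and $\mathbb E[\omega_W\gamma_W]\ge\rho/8$.

*Proof.* Part 1 holds because the mixed differences of $\Gamma$ indicate the points $(a(b),b)$, which form a permutation.

Given the assignment at any stage, $a(b)$ is uniform on the odd integers in the row side of its current box. Consider the contribution of the two integers in $W=U\times T$ to the conditional expectation of $\Gamma(i,j)$, just after $\omega_W$ is drawn. If $i-\frac12\notin U$, the two halves of $U$ give the same contribution. If $j-\frac12\notin T$, either both integers are counted or neither is. In both cases the sign is irrelevant.

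Thus only one sign at each stage affects the conditional expectation, and it changes it by at most $1$. The Azuma–Hoeffding inequality gives part 2.

For a dyadic interval $U$ of length at least $4$, let $\phi_U(z)$ be the distance from $z$ to the nearest multiple of $|U|/2$ when $z$ is in the first half of $U$. Let it be minus that distance in the second half, and zero outside $U$. The vector $e_U(i)=\phi_U(i)-\phi_U(i-1)$ takes the values $1,-1,-1,1$ on the four quarters of $U$. These vectors have sum zero and are orthogonal for distinct $U$.

Put $e_W(i,j)=e_U(i)e_T(j)$. Its sum of squares is $|U||T|=4\rho$, and summation by parts gives

$$
\gamma_W=\sum_b\phi_U(a(b))\,\phi_T(b).
$$

Exactly two terms are nonzero. Each has sign $\omega_W$ and absolute value at most $|U||T|/16$.

In either term, $b$ is uniform on the odd integers in its half of $T$. Given $b$ and $\omega_W$, the integer $a(b)$ is uniform on the odd integers in its half of $U$. The expected absolute value of the term is therefore at least $(|U|/8)(|T|/8)=\rho/16$. This proves part 3. ∎

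**Theorem 6.2.** For all $I,J\ge2$, $0\le k\le(I-1)(J-1)$ and $N\ge1$, the minimax risk

$$
\inf_{\hat p}\ \sup_{p\in\mathcal V_k}\ \mathbb EH^2(p,\hat p)
$$

lies between two positive absolute constants times (1.2). The estimator of Theorem 5.5 attains this order for all $k$ simultaneously.

*Proof.* The upper bound follows from Theorem 5.5 and $H^2\le2$.

*Reductions.* The risk of a fixed estimator is continuous in $p$, so we may replace $\mathcal V_k$ by its closure. Take a positive table on an upper left subtable, with at most $k$ nonvanishing adjacent minors, and extend it by zeros. It belongs to this closure: repeat its last row and column with weights tending to zero.

Hence the closure contains all distributions on the first row, and all distributions on the first column. For $k\ge1$ it also contains all distributions on some subtable with between $k/2$ and $k$ cells. The classical lower bound for a multinomial distribution on $M\ge2$ categories is $c\min(1,M/N)$. The minimax risk is thus at least

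$$
c\min\{1,(I+J+k)/N\}. \tag{6.1}
$$

Assume $k\ge1$, and let $\rho$ be the largest power of two not exceeding $\min(I,J,k,IJ/k)$. Using $k\log(I/k)\le I$ and $k\log(J/k)\le J$, one checks in each of the four cases that

$$
k\log(eIJ/k)\le I+J+k+k\log(2\rho).
$$

In view of (6.1), it remains to prove the lower bound $c\min(1,kd/N)$ when $\rho=2^{d+1}\ge4$.

Choose an upper left subtable that is a rectangular array of $B$ blocks of size $\rho\times\rho$, with

$$
k/(8\rho)\le B\le k/\rho .
$$

This is possible because $\lfloor I/\rho\rfloor\lfloor J/\rho\rfloor$ and $\lfloor k/\rho\rfloor$ are both at least $k/(4\rho)$, and a rectangular array can match the smaller of them within a factor $2$. From now on we work in this subtable. Let $\mu$ be the uniform distribution on it, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

*The prior.* Fill the blocks with independent copies of the array in Lemma 6.1, and call the result $\Gamma$. It depends on $M=B\rho d/4\ge kd/32$ signs. Let $\Gamma'$ be an independent copy of $\Gamma$, which we reveal to the statistician. For $0<\varepsilon\le1$, let $f$ be the array $\varepsilon d^{-1/2}(\Gamma-\Gamma')$ minus its average over the cells. Put

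$$
p=\frac{e^f\mu}{\kappa},\qquad\kappa=\int e^f\,d\mu\ge1 .
$$

By part 1 of the lemma, $\Gamma-\Gamma'$ vanishes on the border of each block and has at most $B\rho\le k$ nonzero mixed differences. Thus $p$ lies in the closure of $\mathcal V_k$.

Part 2, with the inequalities of Cauchy–Schwarz and Jensen, gives

$$
\mathbb Ee^{zf(i,j)}\le e^{4z^2\varepsilon^2}\qquad\text{for all real }z. \tag{6.2}
$$

Since $\mathrm{KL}(p,\mu)\le\chi^2(p,\mu)\le\int e^{2f}d\mu-1$, it follows that $\mathbb E\,\mathrm{KL}(p,\mu)\le C\varepsilon^2$.

Let $\mathcal Y$ consist of the observations, $\Gamma'$, and any randomization used by the estimator. The mutual information between the signs of $\Gamma$ and $\mathcal Y$ is at most $N\,\mathbb E\,\mathrm{KL}(p,\mu)$. Choose $\varepsilon^2=c_0\min(1,M/N)$, with $c_0$ small enough that this is at most $M/128$. The signs are independent, so Pinsker's inequality gives

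$$
\sum_W\mathbb E\big(\mathbb E[\omega_W\mid\mathcal Y]\big)^2\le M/64 . \tag{6.3}
$$

*Estimating $\Gamma$.* Let $\hat\gamma_W$ be any estimator of $\gamma_W$. Truncating it to $[-\rho/2,\rho/2]$ can only reduce its error. After truncation,

$$
\big(\mathbb E(\gamma_W-\hat\gamma_W)^2\big)^{1/2}\ge\mathbb E[\omega_W(\gamma_W-\hat\gamma_W)]\ge\frac\rho8-\frac\rho2\,\mathbb E\big|\mathbb E[\omega_W\mid\mathcal Y]\big| .
$$

By (6.3) and the triangle inequality in $\mathbb R^M$,

$$
\sum_W\mathbb E(\gamma_W-\hat\gamma_W)^2\ge\rho^2M/256 .
$$

The subtable has $B\rho^2$ cells, and the arrays $e_W$ are orthogonal to the constants. Bessel's inequality shows that every estimator $\hat\Gamma$ satisfies

$$
\mathbb E\min_{z\in\mathbb R}\|\hat\Gamma-\Gamma-z\|^2\ge\frac1{B\rho^2}\cdot\frac1{4\rho}\cdot\frac{\rho^2M}{256}=\frac d{4096}. \tag{6.4}
$$

*Estimating $p$.* We have

$$
\big\|\sqrt{p/\mu}-e^{f/2}\big\|=\sqrt\kappa-1\le\int(e^f-1-f)\,d\mu .
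$$

Taylor's formula and (6.2) therefore give

$$
\mathbb E\big\|\sqrt{p/\mu}-1-f/2\big\|^2\le\mathbb E\big\|f^2e^{|f|}\big\|^2\le C\varepsilon^4 .
$$

Given any estimator $\hat p$, put $\hat\Gamma=\Gamma'+2\varepsilon^{-1}\sqrt d\,\sqrt{\hat p/\mu}$ on the subtable. Up to an additive constant,

$$
\hat\Gamma-\Gamma=2\varepsilon^{-1}\sqrt d\,\big(\sqrt{\hat p/\mu}-1-f/2\big).
$$

Hence (6.4) yields

$$
\big(\mathbb EH^2(p,\hat p)\big)^{1/2}\ge\varepsilon/128-C\varepsilon^2 .
$$

If $c_0$ is small enough, the average risk under the prior is at least $c\varepsilon^2$. This is at least a constant times $\min(1,kd/N)$, as required. ∎

## 7. Gaussian tables

The fans also close the gap in the Gaussian problem described in the Introduction. Let $n=2^L\ge2$, and observe $y=\theta+z$, where $\theta$ is an $n\times n$ array and $z$ has independent standard normal entries. In this section $\|\cdot\|$ is the Euclidean norm. Let $\Theta_k$ be the set of linear combinations of at most $k$ arrays $\mathbf 1\{i>a,\ j>b\}$ with $0\le a,b<n$. Every combination of $k$ indicators of rectangles lies in $\Theta_{4k}$.

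**Theorem 7.1.** There is a polynomial-time estimator $\hat\theta$ such that, for every $\theta$,

$$
\mathbb E\|\hat\theta-\theta\|^2\le C\inf_{k\ge1,\ \theta^0\in\Theta_k}\big\{\|\theta-\theta^0\|^2+k\log n\big\}.
$$

*Proof.* Take $I=J=r=n$, and expand each column in the orthonormal Haar basis. This basis is indexed by the nodes, together with one extra node for the constant vector. Put the extra node at the head of every path, and let the path of $a=0$ consist of it alone. Allow $a=0$ and $b=0$ in Definition 4.1. We obtain sequences $y_v=\theta_v+z_v$, again with independent standard normal noise.

On a strip $R=(v,S)$, let the fitted value $f_R$ be the mean of $y_v$ over $S$. Write $\|\cdot\|_R$ for the norm over $S$ at the node $v$. We make three changes to the program of Section 5.

- Constraint (5.3) is imposed on the full strips as well.
- For each $a$, the full strips along its path form one additional fan.
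- Each node receives a *null strip*. This is a second copy of its full strip, with fitted value $0$. It enters (5.2) and is exempt from (5.3).

There are now at most $3\cdot16^L$ fans, each with at most $L+1$ strips. Minimize

$$
\sum_Ru_R\|y-f_R\|_R^2+\lambda\sum_Fx_F,\qquad\lambda=56L .
$$

Let $\hat\theta_v(j)$ be the sum of $u_Rf_R$ over the strips at $v$ that contain $j$, and invert the Haar transform.

Fix $\theta^0\in\Theta_k$. The quadrant at $(a,b)$ affects only the nodes on the path of $a$, and at each of them it contributes a multiple of $\mathbf 1\{j>b\}$. On these paths use the construction of Proposition 4.3, which applies unchanged with the extra node. At all other nodes use the null strip. This gives a feasible point with at most $3k$ fans, so the minimum is at most $\|y-\theta^0\|^2+3k\lambda$.

Let $\xi_R$ be four times the squared norm of the projection of $z_v|_S$ onto the span of the constant vector and $\theta_v^0|_S$. For a null strip, project onto the span of $\theta^0_v$ alone. Then

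$$
2\langle y-\theta^0,f_R-\theta^0\rangle_R\le\tfrac12\|f_R-\theta^0\|_R^2+4\|\theta-\theta^0\|_R^2+\xi_R .
$$

Expand the objective around $\theta^0$, and use (5.2), convexity and Parseval's identity. Bounding $\sum_Ru_R\xi_R$ as in Lemma 5.2, we get

$$
\tfrac12\|\hat\theta-\theta^0\|^2\le4\|\theta-\theta^0\|^2+3k\lambda+\sum_{R\text{ null}}\xi_R+\sum_F(\xi_F-\lambda)_+ .
$$

At most $k(L+1)$ nodes have $\theta_v^0\ne0$, so the first sum has expectation at most $4k(L+1)$. The variables $\xi_R$ in a fan are independent and satisfy $\mathbb Ee^{\xi_R/16}\le2$. Since $e^{7/2}>32$, the second sum has expectation at most

$$
3\cdot16^L\cdot16\cdot2^{L+1}e^{-7L/2}\le96 .
$$

The triangle inequality completes the proof. ∎

The set $\Theta_{4k}$ contains all arrays with $k$ nonzero entries, whose minimax risk has order $k\log(en^2/k)$, see [6]. The rate $k\log n$ is therefore optimal for $k\le n^{2-\delta}$, for any fixed $\delta>0$.

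## 8. Final remarks and future work

We have shown that the choice of a weakened independence model can be made in polynomial time at the optimal statistical cost. The guarantee concerns the estimated table and the size of the selected model. It does not assert recovery of the individual omitted minors, which is impossible without a lower bound on their effects.

For $p\in\mathcal V_k$, the model of Remark 5.4 omits $O(I+J+k\log\min(I,J))$ minors on average. We do not know whether the same risk can be attained in polynomial time with only $O(k)$ omitted minors. The approximation error in (1.1) is measured by relative entropy, and a version with Hellinger distance on both sides would give protection against contamination. The constant $14$ in (5.1) was chosen for the proof and should be calibrated before the procedure is used on data.

Finally, Proposition 4.3 relies on the linear order of the columns. For three-way tables, the splitting probabilities of one variable are arrays indexed by the other two. It remains open whether the optimal rate for models with few orthant terms can then be attained in polynomial time.
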